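\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\Up}{\mathrm{Up}}
\newcommand{\Sub}{\mathrm{Sub}}
\newcommand{\up}{{\uparrow}}
\newcommand{\dn}{{\downarrow}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\sC}{\mathsf{C}}
\newcommand{\sG}{\mathsf{G}}
\newcommand{\sS}{\mathsf{S}}
\newcommand{\Lev}{\mathrm{Lev}}
\newcommand{\Suc}{\mathrm{Suc}}
\newcommand{\Conf}{\mathrm{Conf}}
\newcommand{\IPC}{\mathsf{IPC}}
\newcommand{\KC}{\mathsf{KC}}

\title{Euler Diagrams as Intuitionistic Axioms:\\ Completions and Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
We study the intermediate logics axiomatised by sequents of pure Euler
diagrams. These are exactly the stable logics. We prove that every finite
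distributive lattice is MacNeille transferable for Heyting algebras, and
that the MacNeille completion of a well-connected Heyting algebra preserves
all such axioms. We then show that a consistent logic with finitely many
such axioms is PSPACE-complete if it is contained in the logic of weak
excluded middle, and coNP-complete otherwise. Finally, if right-nested
implications are admitted in succedents, finitely many axioms can define an
undecidable logic. In these axioms, implications are nested to depth two on
the left, which is the least possible.
\end{abstract}

\section{Introduction}

An Euler-Venn diagram conveys information in two ways, by omitting zones and
by shading them. Linker~\cite{Linker} observed that the two devices come
apart intuitionistically. He interpreted them in Heyting algebras, gave a
sound and complete sequent calculus, and closed by discussing how far such
diagrams can be taken towards other non-classical logics. His concern was
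that further operators require further notation. The logics between
intuitionistic and classical logic require none, since we can simply take
sequents of diagrams as axiom schemes.

Consider the diagram with \(a\) drawn inside \(b\) and the diagram with
\(b\) drawn inside \(a\). The sequent with these two diagrams as its
succedent axiomatises G\"odel-Dummett logic. Or consider the sequent
leading from the diagram with disjoint contours \(a\) and \(b\) to the
diagrams for \(\lnot a\) and \(\lnot b\). It axiomatises the logic \(\KC\)
of weak excluded middle. Both sequents use only \emph{pure Euler diagrams},
which have missing zones but no shading. We call such sequents \emph{Euler
axioms}. The logics they define turn out to be the \emph{stable logics} of
G.~and N.~Bezhanishvili~\cite{BB}, a class of continuum size.

In this paper, we ask what is gained by an axiom being drawable in this way.
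Our first theorem concerns the algebraic semantics. Up to isomorphism, every
Heyting algebra has the same finite sublattices as its MacNeille completion.
If the algebra is well-connected, the two validate the same Euler axioms.
Our second theorem determines the cost of reasoning. A consistent logic
given by finitely many Euler axioms is either coNP-complete or
PSPACE-complete, and the case can be read off the zones of the axioms.
Hence no finite set of Euler axioms makes intuitionistic reasoning harder.

Our third theorem shows how little room there is beyond this class. If we
keep the antecedents pure, but allow implications nested to the right in
the succedents, then finitely many axioms can define an undecidable logic.
In sentential terms, this locates the onset of undecidability exactly.
Measure a formula by the depth to which implications are nested on the left.
Finitely many axioms of depth one always give a decidable logic, and axioms
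of depth three give all intermediate logics. We show that depth two already
suffices for undecidability.

\paragraph{Related Work.}
Stable logics, their axioms and their finite model property are due to G.~and
N.~Bezhanishvili~\cite{BB}; see also~\cite{BBI,BdJ}.
Section~\ref{sec:axioms} is a translation of their results into diagrams.
The logics with a structural hypersequent calculus in the sense of
Ciabattoni, Galatos and Terui~\cite{CGT08} form a subclass, as shown by
Lauridsen~\cite{Lauridsen}. For that subclass, closure of the subdirectly
irreducible algebras under MacNeille completions was proven in~\cite{CGT11}.

A finite lattice is \emph{MacNeille transferable} for a class of lattices if
it embeds into a member of the class whenever it embeds into the MacNeille
completion of that member. Bezhanishvili, Harding, Ilin and
Lauridsen~\cite{BHIL} introduced this notion in order to study stable logics,
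and theirs is the work closest to our first theorem. They obtained positive
results under restrictions on the finite lattice, such as projectivity, or
on the algebras, such as being bi-Heyting and of finite width. We remove
both kinds of restriction. For ideal lattices of distributive lattices, the
corresponding fact is classical~\cite{Nelson}.

Intuitionistic logic is PSPACE-complete~\cite{Statman}, and our lower bounds
follow by standard arguments. The new part of the dichotomy is the bound of
polynomial space. The filtration of~\cite{BB} gives countermodels of
exponential size, and we know of no earlier polynomial space bound, even for
the subclass studied by Lauridsen. The first undecidable, finitely
axiomatised intermediate logic is due to Shehtman~\cite{Shehtman}. We use
Chagrov's method of simulating counter machines on ladder-shaped posets
(see~\cite[Chap.~16]{CZ}). What we add is a way of forcing the ladders to
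exist with axioms of depth two.

\paragraph{Structure of the paper.}
Section~\ref{sec:logic} fixes the semantic background, and
Sect.~\ref{sec:axioms} introduces Euler axioms. We treat completions in
Sect.~\ref{sec:completions} and complexity in Sect.~\ref{sec:complexity}.
Section~\ref{sec:undecidable} deals with richer axioms, and
Sect.~\ref{sec:conclusion} concludes.

\section{Intuitionistic Logic}
\label{sec:logic}

In this section, we recall the semantic notions we need. Proofs of the
standard facts can be found in~\cite{CZ}. Formulas are built from variables,
\(\bot\), \(\land\), \(\lor\) and \(\to\). An \emph{intermediate logic} is a
set of formulas that contains intuitionistic logic \(\IPC\) and is closed
under modus ponens and substitution. We allow the inconsistent logic.

For a poset \(X\), we write \(\up\) and \(\dn\) for upward and downward
closure, and set \(x^+=\up x\setminus\{x\}\). A least element is called a
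\emph{root}. The upsets of \(X\) form a Heyting algebra \(\Up(X)\), where
\(a\to b=\{x\mid \up x\cap a\subseteq b\}\).

\begin{definition}[Frame]
A \emph{frame} \((X,B)\) consists of a poset \(X\) and a Heyting subalgebra
\(B\) of \(\Up(X)\). A \emph{valuation} \(\nu\) maps variables into \(B\)
and is extended to formulas as usual. A poset \(X\) is identified with the
frame \((X,\Up(X))\).
\end{definition}

Every Heyting algebra is isomorphic to the algebra of a frame on its poset of
prime filters. A non-trivial algebra is \emph{well-connected} if
\(a\lor b=1\) implies \(a=1\) or \(b=1\). In this case its poset of prime
filters is rooted. Every intermediate logic is determined by its subdirectly
irreducible algebras, and these are well-connected. The logic \(\KC\) is
determined by the finite rooted posets with a greatest element.

\begin{definition}[Colouring]
Let \(F\) be a finite poset with root \(r\), whose elements we call
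\emph{colours}. A \emph{\(B\)-colouring} of a frame \((X,B)\) by \(F\) is a
monotone \emph{surjection} \(f\colon X\to F\) with \(f^{-1}(\up c)\in B\)
for all \(c\in F\). If \(B=\Up(X)\), we speak of a \emph{colouring}.
\end{definition}

\begin{lemma}
\label{lem:dual}
A frame \((X,B)\) has a \(B\)-colouring by \(F\) if, and only if,
\(\Up(F)\) embeds into \(B\) as a bounded lattice.
\end{lemma}
\begin{proof}
If \(f\) is a \(B\)-colouring, then \(f^{-1}\) is an embedding. Conversely,
let \(h\) be an embedding. For \(x\in X\), the set \(\{U\mid x\in h(U)\}\)
is a prime filter of \(\Up(F)\), so it equals \(\{U\mid f(x)\in U\}\) for a
unique \(f(x)\in F\). The map \(f\) is monotone and \(h=f^{-1}\). It is
surjective, since \(h(\up c)\neq h(c^+)\) for all \(c\). \qed
\end{proof}

\section{Euler Axioms}
\label{sec:axioms}

We now recall pure Euler diagrams from~\cite{Linker} and describe what they
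express as axioms. Contours are propositional variables, and we identify a
zone with the set of contours containing it.

\begin{definition}[Euler Axiom]
A \emph{pure Euler diagram} \(d=(L,Z)\) consists of a finite set \(L\) of
contours and a set \(Z\subseteq 2^L\) of \emph{visible} zones. The other
zones are \emph{missing}. The diagram denotes the formula
\[
\bigwedge_{z\in 2^L\setminus Z}\Big(\bigwedge_{c\in z}c\to
\bigvee_{c\in L\setminus z}c\Big).
\]
A sequent \(\Gamma\Rightarrow\Delta\) denotes
\(\bigwedge\Gamma\to\bigvee\Delta\). It is an \emph{Euler axiom} if it
consists of pure Euler diagrams. For a set \(\Sigma\) of sequents,
\(\Lambda(\Sigma)\) is the least intermediate logic containing \(\Sigma\).
\end{definition}

Under a valuation \(\nu\), a point \(y\) lies in the zone
\(z(y)=\{c\mid y\in\nu(c)\}\). We call a zone over a larger set of contours
visible or missing in \(d=(L,Z)\) according to its restriction to \(L\). Then
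\(x\in\nu(d)\) holds exactly if \(z(y)\) is visible in \(d\) for all
\(y\geq x\).

\begin{remark}
The literals \(c\) and \(\lnot c\) are pure Euler diagrams with one missing
zone, and a Venn diagram in the sense of~\cite{Linker} is a disjunction of
conjunctions of literals. By distributivity, a sequent built from Venn and
pure Euler diagrams with \(\land\) and \(\lor\) is equivalent to finitely
many Euler axioms. So our results on Euler axioms cover these sequents too.
\end{remark}

\begin{definition}[Obstruction]
Let \(\sigma=(\Gamma\Rightarrow\Delta)\) be an Euler axiom with contours
\(L\). An \emph{obstruction} of \(\sigma\) is a set \(F\subseteq 2^L\),
rooted under inclusion, such that all zones of \(F\) are visible in all
diagrams of \(\Gamma\), and each diagram of \(\Delta\) misses some zone of
\(F\). We write \(\cF(\Sigma)\) for the set of obstructions of members of
\(\Sigma\).
\end{definition}

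\begin{lemma}
\label{lem:obstruction}
If a frame \((X,B)\) refutes an Euler axiom \(\sigma\), then it has a
\(B\)-colouring by an obstruction of \(\sigma\). If \(X\) is rooted, the
converse holds as well.
\end{lemma}
\begin{proof}
Let \(x\in\nu(\bigwedge\Gamma)\setminus\nu(\bigvee\Delta)\), and let
\(b=\nu(\bigwedge\Gamma)\cap\bigcap_{c\in z(x)}\nu(c)\). Then \(b\in B\) and
\(\up x\subseteq b\). Set \(f(y)=z(y)\) for \(y\in b\) and \(f(y)=z(x)\)
otherwise. This map is monotone, and its image is an obstruction with root
\(z(x)\). For any other zone \(z\) of the image,
\(f^{-1}(\up z)=b\cap\bigcap_{c\in z}\nu(c)\in B\).

Conversely, given \(f\), set \(\nu(c)=\{y\mid c\in f(y)\}\in B\). Then
\(z(y)=f(y)\), so the root of \(X\) satisfies all diagrams of \(\Gamma\) and
none of \(\Delta\). \qed
\end{proof}

For each finite rooted poset \(F\), there is a \emph{stable formula} that is
refuted in a subdirectly irreducible algebra exactly if \(\Up(F)\) embeds
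into it as a bounded lattice. The \emph{stable logics} are the logics
axiomatised by such formulas~\cite{BB}.

\begin{lemma}
\label{lem:stable}
A logic is axiomatised by (finitely many) Euler axioms if, and only if, it
is stable (and finitely axiomatisable).
\end{lemma}
\begin{proof}
By Lemmas~\ref{lem:dual} and~\ref{lem:obstruction}, an Euler axiom can be
replaced by the stable formulas of its finitely many obstructions.
Conversely, given \(F\), let \(d=(F,\{\dn c\mid c\in F\})\), and let \(d_c\)
be \(d\) with the zone \(\dn c\) removed. The axiom
\(d\Rightarrow(d_c)_{c\in F}\) has a single obstruction, which is isomorphic
to \(F\). Finally, every axiomatisation of a finitely axiomatisable logic
contains a finite one. \qed
\end{proof}

Given a set \(\Sigma\) of Euler axioms, we call a finite rooted poset
\emph{safe} if it has no colouring by a member of \(\cF(\Sigma)\). By
Lemma~\ref{lem:obstruction}, this means that it validates
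\(\Lambda(\Sigma)\). We write \(\Sub(\varphi)\) for the set of subformulas
of \(\varphi\).

\begin{lemma}[Filtration, cf.~\cite{BB}]
\label{lem:filtration}
If \(\varphi\notin\Lambda(\Sigma)\), then \(\varphi\) has a countermodel on a
safe poset whose points are subsets of \(\Sub(\varphi)\), ordered by
inclusion, such that the subformulas true at a point are its elements.
\end{lemma}
\begin{proof}
Take a rooted frame \((X,B)\) validating \(\Sigma\) and a valuation \(\nu\)
refuting \(\varphi\). The map
\(x\mapsto\{\psi\in\Sub(\varphi)\mid x\in\nu(\psi)\}\) is a \(B\)-colouring
by its image \(Y\). Composing it with a colouring of \(Y\) gives a
\(B\)-colouring of \(X\), so \(Y\) is safe by Lemma~\ref{lem:obstruction}.
Let a variable be true at the points of \(Y\) that contain it. The last
claim follows by induction on subformulas. \qed
\end{proof}

\section{Completions}
\label{sec:completions}

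In this section, we show that colourings can be moved from the MacNeille
completion of an algebra to the algebra itself. We only use the following
property of the completion.

\begin{definition}[Dense Subalgebra]
A Heyting subalgebra \(A\) of \(B\) is \emph{dense} if for all
\(b\not\leq b'\) in \(B\),
\begin{enumerate}
\item[(D1)] there is an \(a\in A\) with \(a\leq b\) and \(a\not\leq b'\), and
\item[(D2)] there is an \(a\in A\) with \(b'\leq a\) and \(b\not\leq a\).
\end{enumerate}
\end{definition}

The MacNeille completion \(\overline A\) of a Heyting algebra \(A\) is a
Heyting algebra that contains \(A\) as a Heyting subalgebra, and each of its
elements is both a join and a meet of elements of \(A\) (see,
e.g.,~\cite{HB}). Thus \(A\) is dense in \(\overline A\).

For the next two lemmas, we fix a frame \((X,B)\), a dense subalgebra \(A\)
of \(B\), and a poset \(F\) with root \(r\) and \(n\) elements. For a
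\(B\)-colouring \(f\) by \(F\), we write \(X_c=f^{-1}(c)\) and
\(U_c=f^{-1}(\up c)\).

\begin{definition}[Wide and Pinned Colours]
A colour \(c\neq r\) is \emph{wide} if there are \(a_1,\dots,a_n\in A\), all
contained in \(U_c\), such that each \(a_i\) contains a point of colour
\(c\) that lies in no other \(a_j\). It is \emph{pinned} if
\(X_c\subseteq t\subseteq U_c\) for some \(t\in A\).
\end{definition}

The idea is that a wide colour offers enough room to redraw all colours
below it with elements of \(A\). A colour that is not wide can instead be
approximated by a double negation.

\begin{lemma}
\label{lem:pinned}
If there is a \(B\)-colouring by \(F\), then there is one in which every wide
colour is pinned.
\end{lemma}
\begin{proof}
Let \(f\) be a \(B\)-colouring and \(M\) the set of its maximal wide colours.
For each \(m\in M\), choose sets \(a_{m,c}\) as in the definition of
wideness, one for each \(c\) with \(r<c\leq m\). For \(x\in X_m\), let
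\(I(x)=\{c\mid x\in a_{m,c}\}\). Define
\[
f'(x)=\begin{cases}
f(x) & \text{if } f(x)\notin\dn M,\\
c & \text{if } f(x)\in M \text{ and } I(x)=\{c\},\\
f(x) & \text{if } f(x)\in M \text{ and } |I(x)|\geq 2,\\
r & \text{otherwise.}
\end{cases}
\]
Then \(f'\leq f\). To see that \(f'\) is monotone, let \(x\leq y\) and
\(f'(x)\neq r\). If \(f(y)\notin\dn M\), then
\(f'(x)\leq f(x)\leq f(y)=f'(y)\). Otherwise \(f(x)\in\dn M\), and hence
\(f(x)\in M\). Since \(M\) is an antichain, \(f(y)=f(x)\). Now
\(I(x)\subseteq I(y)\) gives \(f'(x)\leq f'(y)\). The map \(f'\) is
surjective: points with colour \(r\) or a colour outside \(\dn M\) keep it,
and each \(a_{m,c}\) contains a point \(x\in X_m\) with \(I(x)=\{c\}\).

Write \(X'_c\) and \(U'_c\) for the sets belonging to \(f'\). For
\(c\notin\dn M\), we have \(X'_c=X_c\) and \(U'_c=U_c\), so \(c\) is not
wide for \(f'\). For \(c\in\dn M\setminus\{r\}\), let \(t_c\in A\) be the
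union of the sets \(a_{m,c}\) with \(c\leq m\in M\) and, if \(c\in M\), of
the sets \(a_{c,d}\cap a_{c,d'}\) with \(d\neq d'\). By definition,
\(X'_c\subseteq t_c\). A point of \(a_{m,c}\) either has \(f\)-colour \(m\),
and then its new colour is \(c\) or \(m\), or it has an \(f\)-colour
strictly above \(m\), which it keeps. Likewise, a point of
\(a_{c,d}\cap a_{c,d'}\) has a new colour \(\geq c\). Hence
\(t_c\subseteq U'_c\), and \(c\) is pinned.

Finally, for \(c\neq r\), the set \(U'_c\) is the union of the \(t_d\) with
\(c\leq d\in\dn M\) and the \(U_d\) with \(c\leq d\notin\dn M\). So \(f'\)
is a \(B\)-colouring. \qed
\end{proof}

\begin{lemma}[Transfer]
\label{lem:transfer}
If there is a \(B\)-colouring by \(F\), then there is an \(A\)-colouring by
\(F\).
\end{lemma}
\begin{proof}
Let \(f\) be as in Lemma~\ref{lem:pinned}. We first protect one point of
each colour \(d\). Since \(U_d\not\subseteq f^{-1}(F\setminus\dn d)\),
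condition (D2) yields a \(k_d\in A\) with
\(f^{-1}(F\setminus\dn d)\subseteq k_d\) and a point
\(x_d\in U_d\setminus k_d\). Then \(f(x_d)=d\).

We treat the colours other than \(r\) one at a time, each after all colours
above it. We maintain a set \(w\in A\), initially empty, and a monotone map
\(g\) from \(w\) to the treated colours, such that
\begin{enumerate}
\item[(I1)] \(X_d\subseteq w\) and \(g^{-1}(\up d)\in A\) for every treated
colour \(d\),
\item[(I2)] \(f(x)\leq g(x)\) for all \(x\in w\), and
\item[(I3)] \(g(x_d)=d\) for every \(d\in F\) with \(x_d\in w\).
\end{enumerate}
Let \(c\) be the next colour. By (I1), \(U_c\setminus w\subseteq X_c\). We
claim that there is an \(e\in A\) with
\begin{equation}
\label{eq:e}
X_c\subseteq e \qquad\text{and}\qquad f(x)\leq c \text{ for all }
x\in e\setminus w .
\end{equation}
If \(c\) is pinned by \(t\), take \(e=t\). Otherwise, \(c\) is not wide.
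Consider families \(p_1,\dots,p_k\in A\) of subsets of \(U_c\) with
\(p_i\not\subseteq w\) and \(p_i\cap p_j\subseteq w\) for \(i\neq j\). A
point of \(p_i\setminus w\) has colour \(c\) and lies in no other \(p_j\).
Hence \(k<n\), and we can choose a family with \(k\geq 0\) maximal. Let
\(p\) be its union and
\[
e=(p\to w)\to w .
\]
If \(U_c\cap(p\to w)\not\subseteq w\), then (D1) gives a \(q\in A\) with
\(q\subseteq U_c\cap(p\to w)\) and \(q\not\subseteq w\). This \(q\) would
extend the family. Therefore \(U_c\subseteq e\). If \(x\in e\setminus w\),
then \(x\notin p\to w\), so there is a \(y\geq x\) in \(p\setminus w\).
Thus \(f(x)\leq f(y)=c\), which proves~(\ref{eq:e}).

Now let \(v=\bigcup_{d>c}g^{-1}(\up d)\), which is in \(A\) by (I1), and set
\[
e'=e\cap(w\to v)\cap\bigcap_{d\not\geq c}k_d\ \in A .
\]
We have \(X_c\subseteq e'\). Indeed, let \(x\in X_c\). If \(x\leq y\in w\),
then \(g(y)\geq f(y)\geq c\) by (I2), and \(g(y)\neq c\), so \(y\in v\).
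Furthermore, \(x\in k_d\) whenever \(d\not\geq c\).

Extend \(g\) to \(w\cup e'\) by giving the colour \(c\) to all points of
\(e'\setminus w\). The extension is monotone, since \(w\) and \(e'\) are
upsets and \(e'\cap w\subseteq v\). Now \(g^{-1}(\up c)=v\cup e'\in A\),
while \(g^{-1}(\up d)\) is unchanged for the colours \(d\) treated earlier.
So (I1) holds, and (I2) follows from~(\ref{eq:e}). For (I3), let
\(x_d\in e'\setminus w\). Then \(d\geq c\), since \(x_d\notin k_d\), and
\(d=f(x_d)\leq c\) by~(\ref{eq:e}). Hence \(d=c\).

When all colours other than \(r\) are treated, give the colour \(r\) to
\(X\setminus w\). The resulting map is monotone, and the preimages of upsets
are in \(A\). By (I1), \(x_d\in w\) for \(d\neq r\), and by (I3),
\(x_r\notin w\). So \(g(x_d)=d\) for all \(d\), and \(g\) is surjective.
\qed
\end{proof}

\begin{theorem}[MacNeille Transferability]
\label{thm:macneille}
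Let \(A\) be a Heyting algebra.
\begin{enumerate}
\item Every finite lattice that embeds into \(\overline A\) embeds into
\(A\), where embeddings preserve \(\land\) and \(\lor\). Hence \(A\) and
\(\overline A\) satisfy the same universal sentences in the language
\(\{\land,\lor\}\).
\item If the top of the finite lattice is join-irreducible, the same holds
for embeddings that also preserve \(0\) and \(1\).
\item If \(A\) is well-connected, then \(A\) and \(\overline A\) validate the
same Euler axioms. In particular, the subdirectly irreducible algebras of
every stable logic are closed under MacNeille completions.
\end{enumerate}
\end{theorem}
\begin{proof}
A finite distributive lattice with join-irreducible top has the form
\(\Up(F)\) with \(F\) rooted. So Lemmas~\ref{lem:dual}
and~\ref{lem:transfer} prove the second claim, and they do so for every
algebra \(B\) in which \(A\) is dense.

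For the first claim, write \(D^*\) for a lattice \(D\) with a new bottom and
a new top adjoined. If \(B\) is a Heyting algebra, then so is \(B^*\), and
for \(b\not\leq b'\) in \(B\), the implication \(b\to b'\) is the same in
both. It follows that \(A^*\) is a dense subalgebra of \((\overline A)^*\).
If a finite lattice \(D\) embeds into \(\overline A\), then \(D^*\) embeds
into \((\overline A)^*\) as a bounded lattice, and hence into \(A^*\). The
latter embedding maps \(D\) into \(A\). The statement on universal sentences
follows, since finitely generated distributive lattices are finite.

For the third claim, \(A\) validates whatever \(\overline A\) does. If
\(\overline A\) refutes an Euler axiom, then by Lemmas~\ref{lem:obstruction}
and~\ref{lem:dual}, \(\Up(F)\) embeds into \(\overline A\) as a bounded
lattice for some obstruction \(F\). So it embeds into \(A\). As the prime
filter frame of \(A\) is rooted, the same lemmas show that \(A\) refutes the
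axiom. Finally, a Heyting algebra is subdirectly irreducible exactly if it
has a greatest element below \(1\). By (D1), such an element of \(A\) has
the same property in \(\overline A\). \qed
\end{proof}

\begin{remark}
The MacNeille completion is the more demanding of the two standard
completions. The canonical extension of an algebra embeds into the MacNeille
completion of one of its ultrapowers~\cite{GHV}, so preservation of a
universal sentence by all MacNeille completions implies its preservation by
all canonical extensions.
\end{remark}

\section{Complexity}
\label{sec:complexity}

We now fix a finite set \(\Sigma\) of Euler axioms. Let \(n\geq 2\) bound
the size of its obstructions, and let \(s=n^2\). The usual polynomial space
algorithm~\cite{Ladner} explores a tree-shaped countermodel branch by
branch. We cannot use it directly, since unravelling a safe poset into a
tree may destroy safety. We will show that only a part of polynomial size
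has to be kept intact.

The \emph{support} of a colouring \(f\) is the upset
\(\{x\mid f(x)\neq r\}\).

\begin{lemma}[Thin Support]
\label{lem:thin}
If a finite poset has a colouring by \(F\), where \(|F|\leq n\), then it has
one whose support contains no antichain of size \(s\).
\end{lemma}
\begin{proof}
Choose a colouring \(f\) with minimal support, and suppose that the support
contains an antichain of size \(s\). Then it contains an antichain \(V\) of
\(n\) points with the same colour \(c\). Choose a surjection
\(\lambda\colon V\to\dn c\). Let \(f'=\lambda\) on \(V\). For \(x\notin V\),
let \(f'(x)=f(x)\) if \(x\in\up V\) or \(f(x)\not\leq c\), and let
\(f'(x)=r\) otherwise. Then \(f'\) is surjective and \(f'\leq f\). If
\(x<y\) and \(f'(x)\neq r\), then \(y\in\up V\setminus V\) or
\(f(y)\not\leq c\), so \(f'(y)=f(y)\geq f'(x)\). Hence \(f'\) is a
colouring. Its support is smaller, since \(\lambda\) takes the value \(r\).
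This is a contradiction. \qed
\end{proof}

\begin{definition}[Kernel]
A point \(x\) of a finite poset \(X\) is \emph{free} if there is an antichain
\(V_x\subseteq X\) of size \(2s\) with \(v^+\subseteq x^+\) for all
\(v\in V_x\). The \emph{kernel} of \(X\) is the set of points that are not
free.
\end{definition}

Points below a free point are free, so the kernel is an upset. We bound its
size by a branching argument like the one Fomin and Villanger~\cite{FV} use
to count connected vertex sets with few neighbours.

\begin{lemma}
\label{lem:size}
If all chains of \(X\) have at most \(h\) points, then the kernel of \(X\)
has at most \(2sN^{2s}\) points, where \(N=2s(h+1)\).
\end{lemma}
\begin{proof}
Let \(x\) be in the kernel, \(U=x^+\), and
\(\partial U=\{v\notin U\mid v^+\subseteq U\}\). The set \(\partial U\) is
an antichain containing \(x\). Since \(x\) is not free, \(\partial U\) and
all antichains in \(U\) have fewer than \(2s\) points. As \(U\) is a union
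of \(h\) antichains, \(|U\cup\partial U|<N\).

Fix a list of the points of \(X\) in which each point comes after all points
above it. Go through the list, and for each \(v\) with \(v^+\subseteq U\),
write \(1\) if \(v\in U\) and \(0\) otherwise. The resulting word determines
\(U\): whether \(v^+\subseteq U\) depends only on earlier points, and if it
fails, then \(v\notin U\). The word has length less than \(N\) and fewer than
\(2s\) zeros. So there are at most \(N^{2s}\) possible sets \(U\), and each
arises from fewer than \(2s\) points \(x\). \qed
\end{proof}

\begin{definition}[Extension]
Let \(K\) be a finite poset and \(\cT\) a set of upsets of \(K\). An
\emph{extension} of \((K,\cT)\) is a finite rooted poset \(Y\) that contains
\(K\) as a proper upset, such that for each \(y\in Y\setminus K\), some
member of \(\cT\) is contained in \(\up y\). The poset \(K[\cT]\) is
obtained from \(K\) by adding, for each \(T\in\cT\), \(n\) new points \(u\)
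with \(u^+=T\), and then a new root. We call these points \(u\) the
\emph{probes} for \(T\).
\end{definition}

\begin{lemma}
\label{lem:extension}
\begin{enumerate}
\item If \(K[\cT]\) is safe, then every extension of \((K,\cT)\) is safe.
\item Let \(X\) be a safe poset with kernel \(K\neq X\). Then \(X\) is an
extension of a pair \((K,\cT)\) such that \(K[\cT]\) is safe and
\(|\cT|\leq(|K|+1)^s\).
\end{enumerate}
\end{lemma}
\begin{proof}
For the first claim, let \(f\) colour an extension \(Y\) by an obstruction.
We colour \(K[\cT]\) by the same obstruction, keeping \(f\) on \(K\). For
each colour \(c\neq r\) that does not occur in \(K\), choose a point \(y\)
with \(f(y)=c\), a set \(T\in\cT\) with \(T\subseteq\up y\), and an unused
probe for \(T\). This probe gets the colour \(c\). All other new points get
the colour \(r\). The resulting map is monotone and surjective.

For the second claim, let \(y\) range over the maximal free points of \(X\),
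so that \(y^+\subseteq K\). If \(y^+\) contains an antichain of size \(s\),
let \(T_y\) be the upset generated by one such antichain. Otherwise, let
\(T_y=y^+\). Let \(\cT\) be the set of all \(T_y\). Each \(T_y\) has at most
\(s\) minimal points, which gives the bound on \(|\cT|\). Every free point
lies below a maximal one, so \(X\) is an extension of \((K,\cT)\).

Suppose that \(f\) colours \(K[\cT]\) by an obstruction. By
Lemma~\ref{lem:thin}, we may assume that its support \(S\) contains no
antichain of size \(s\). Then \(S\) contains fewer than \(s\) probes, and it
does not contain the root. Let \(u\in S\) be a probe for \(T_y\). Since
\(T_y\subseteq S\), we must have \(T_y=y^+\). Fewer than \(s\) of the \(2s\)
points of \(V_y\) lie in \(S\cap K\). We can therefore assign to the probes
\(u\in S\) pairwise distinct points \(v_u\in X\setminus(S\cap K)\) with
\[
v_u^+\subseteq u^+\subseteq S\cap K .
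\]
Define \(g\) on \(X\) by \(g=f\) on \(S\cap K\), by \(g(v_u)=f(u)\), and by
\(g=r\) elsewhere. The displayed inclusions show that \(g\) is monotone. It
takes every colour other than \(r\). The root of \(X\) lies neither in \(K\)
nor in an antichain of size \(2s\), so it has the colour \(r\). Thus \(g\)
is a colouring, contradicting the safety of \(X\). \qed
\end{proof}

\begin{lemma}
\label{lem:pspace}
The logic \(\Lambda(\Sigma)\) is in PSPACE.
\end{lemma}
\begin{proof}
By Savitch's theorem, it suffices to recognise the formulas
\(\varphi\notin\Lambda(\Sigma)\) nondeterministically in polynomial space.
Let \(h=|\Sub(\varphi)|+1\). We guess a poset \(K\) within the bound of
Lemma~\ref{lem:size} and a valuation on it. Let \(t(x)\) be the set of
subformulas true at \(x\in K\). If \(K\) is rooted, safe and refutes
\(\varphi\), we accept. Otherwise, we guess a set \(\cT\) of at most
\((|K|+1)^s\) upsets and check that \(K[\cT]\) is safe. Safety is checked by
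running through all maps into the obstructions.

A \emph{type} is a set \(t\subseteq\Sub(\varphi)\) that omits \(\bot\), is
closed under modus ponens, and contains a conjunction (disjunction) from
\(\Sub(\varphi)\) exactly if it contains both (one) of its parts. A
\emph{node} \((t,T)\) consists of a type \(t\) and an upset \(T\) of \(K\),
such that \(T\) includes a member of \(\cT\) and \(t\subseteq t(x)\) for all
\(x\in T\). The node is \emph{good} if for each
\((\alpha\to\beta)\in\Sub(\varphi)\setminus t\) there is a type \(t'\) with
\(\alpha\in t'\) and \(\beta\notin t'\) such that
\begin{itemize}
\item \(t'=t\), or \(t'=t(x)\) for some \(x\in T\), or
\item \(t\subsetneq t'\) and \((t',T')\) is a good node for some
\(T'\subseteq T\).
\end{itemize}
This recursion has depth at most \(h\), so it can be evaluated in polynomial
space. We accept if there is a good node \((t,K)\) with \(\varphi\notin t\).

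Suppose that we accept in this way. Unfolding the recursion gives a finite
tree of good nodes. Place each node \((t,T)\) below its descendants and
below the points of \(T\). Since the sets \(T\) decrease along branches,
this defines a poset. It is an extension of \((K,\cT)\), and so it is safe
by Lemma~\ref{lem:extension}. Let a variable be true at \((t,T)\) if it
belongs to \(t\). By induction on subformulas, \(t\) is the set of
subformulas true at \((t,T)\). Indeed, an implication in \(t\) belongs to
the types of all points above, which are closed under modus ponens, and an
implication outside \(t\) is refuted by goodness. Hence
\(\varphi\notin\Lambda(\Sigma)\).

Conversely, let \(\varphi\notin\Lambda(\Sigma)\), and let \(X\) be the
countermodel of Lemma~\ref{lem:filtration}. Its chains have at most \(h\)
points, so we can guess its kernel \(K\). If \(K=X\), we accept. Otherwise,
we guess \(\cT\) as in Lemma~\ref{lem:extension}. By induction from the top
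of \(X\), the pair \((x,\up x\cap K)\) is a good node for every free point
\(x\). The root of \(X\) then leads to acceptance. \qed
\end{proof}

\begin{theorem}[Dichotomy]
\label{thm:dichotomy}
Let \(\Sigma\) be a finite set of Euler axioms such that \(\Lambda(\Sigma)\)
is consistent. If some obstruction in \(\cF(\Sigma)\) has a greatest
element, then \(\Lambda(\Sigma)\) is coNP-complete. Otherwise, it is
PSPACE-complete. Equivalently, a consistent, finitely axiomatisable stable
logic is PSPACE-complete if it is contained in \(\KC\), and coNP-complete if
it is not.
\end{theorem}
\begin{proof}
Let \(F\in\cF(\Sigma)\) have a greatest element. Then \(F\) validates
\(\KC\) and refutes \(\Sigma\), so \(\Lambda(\Sigma)\not\subseteq\KC\). A
poset with an antichain \(V\) of size \(|F|\) can be coloured by \(F\): map
\(V\) onto \(F\), the points of \(\up V\setminus V\) to the greatest colour,
and all others to \(r\). So the antichains of a safe poset have fewer than
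\(n\) points, and the countermodel \(X\) of Lemma~\ref{lem:filtration} has at
most \(n(|\Sub(\varphi)|+1)\) points. We can guess it and verify the bound on
its antichains. It then has at most \((|X|+1)^n\) upsets. A colouring by an
obstruction is determined by at most \(n\) upsets, so safety can be checked
in polynomial time. Thus \(\Lambda(\Sigma)\) is in coNP. It is coNP-hard by
Glivenko's theorem, as a consistent intermediate logic contains
\(\lnot\lnot\varphi\) exactly if \(\varphi\) is a classical tautology.

Now let no obstruction have a greatest element. Then every finite rooted
poset with a greatest element is safe, so \(\Lambda(\Sigma)\subseteq\KC\).
Adding to a model a greatest point at which all variables are true does not
change the truth of \(\bot\)-free formulas. Hence \(\Lambda(\Sigma)\) has
the same implicational fragment as \(\IPC\), which is
PSPACE-hard~\cite{Statman}. Lemma~\ref{lem:pspace} gives the upper bound,
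and Lemma~\ref{lem:stable} the last sentence. \qed
\end{proof}

For the first axiom in the introduction, the set of all four zones is an
obstruction with a greatest element. The second axiom has the single
obstruction \(\{\emptyset,\{a\},\{b\}\}\). We thus recover the known
complexities of G\"odel-Dummett logic and of \(\KC\).

\section{Undecidable Axioms}
\label{sec:undecidable}

There are two natural ways to go beyond Euler axioms. We can combine shading
with missing zones, or we can admit compound diagrams with implications. We
show that both lead to undecidability. To compare the results, we use the
following measure.

\begin{definition}[Left Depth]
Variables, \(\bot\) and the empty conjunction have \emph{left depth}
\(\ell=0\). Furthermore,
\(\ell(\varphi\land\psi)=\ell(\varphi\lor\psi)=\max(\ell(\varphi),\ell(\psi))\)
and \(\ell(\varphi\to\psi)=\max(\ell(\varphi)+1,\ell(\psi))\).
\end{definition}

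The formulas of left depth at most one are known as NNIL formulas. Logics
axiomatised by them have the finite model property~\cite{IJY}, and so they
are decidable if finitely axiomatised. Euler axioms have left depth at most
two.

\paragraph{Shading.}
Let \(d(a,c)\) be the Euler-Venn diagram in which \(a\) lies inside \(c\)
and is shaded. In the semantics of~\cite{Linker}, it denotes
\((a\to c)\to a\land c\). The familiar device of naming subformulas
(cf.~\cite{Statman,Jerabek}) shows that this one diagram suffices for all
logics. The resulting axioms have left depth at most three.

\begin{lemma}
Every formula \(\varphi\) axiomatises the same logic as a sequent of pure
Euler diagrams with additional diagrams of the form \(d(a,c)\) in the
antecedent.
\end{lemma}
\begin{proof}
Take a contour \(p_\psi\) for each \(\psi\in\Sub(\varphi)\), with
\(p_\psi=\psi\) for variables. Let \(\Gamma\) express \(\lnot p_\bot\), the
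equivalences \(p_{\alpha\circ\beta}\leftrightarrow p_\alpha\circ p_\beta\)
for \(\circ\in\{\land,\lor\}\), and, for \(\psi=\alpha\to\beta\) and a new
contour \(q_\psi\),
\[
p_\beta\to p_\psi,\qquad p_\psi\land p_\alpha\to p_\beta,\qquad
q_\psi\leftrightarrow p_\alpha\lor p_\psi,\qquad d(q_\psi,p_\psi).
\]
All but the last of these are expressible by missing zones. Under
\(\Gamma\), the formula \(p_\alpha\to p_\beta\) implies \(q_\psi\to p_\psi\)
and hence \(p_\psi\). By induction, \(\Gamma\) implies
\(p_\psi\leftrightarrow\psi\) for all \(\psi\), so \(\varphi\) implies
\(\Gamma\Rightarrow p_\varphi\). Conversely, substituting \(\psi\) for
\(p_\psi\) and \(\alpha\lor\psi\) for \(q_\psi\) makes \(\Gamma\) provable in
\(\IPC\) and turns \(p_\varphi\) into \(\varphi\). \qed
\end{proof}

\paragraph{Patterns and Rules.}
For the rest of this section, antecedents are pure. It is convenient to name
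the outsides of contours. A \emph{letter} stands for the complement of a
contour, and so denotes a downset. We write zones as words. For example,
\(P\overline Q\) is the zone of points that belong to \(P\) and not to
\(Q\), and juxtaposing zones intersects them.

\begin{definition}[Pattern]
A \emph{pattern} has the form \(\pi=\zeta\langle\pi_1,\dots,\pi_k\rangle\),
where \(\zeta\) is a zone and \(\pi_1,\dots,\pi_k\) are patterns. For
\(k=0\), we identify it with \(\zeta\). A point \(y\) \emph{matches} \(\pi\)
if it lies in \(\zeta\) and each \(\pi_i\) has a match in \(\up y\). If
\(\zeta\) is inside the contours \(I\) and outside the contours \(O\), we set
\[
N(\pi)=\bigwedge I\to\Big(\bigvee O\lor N(\pi_1)\lor\dots\lor N(\pi_k)\Big).
\]
The \emph{rule} \(\pi_1,\dots,\pi_k\rhd\zeta_1,\dots,\zeta_l\), where the
\(\zeta_j\) are zones, is the sequent
\(N(\zeta_1),\dots,N(\zeta_l)\Rightarrow N(\pi_1),\dots,N(\pi_k)\).
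\end{definition}

By induction, \(N(\pi)\) fails exactly on the downset \(\dn\pi\) generated
by the matches of \(\pi\). So we may substitute \(\dn\pi\) for a letter. A
rule says of each point \(x\) that if all \(\pi_i\) have a match in
\(\up x\), then so does some \(\zeta_j\). Each \(N(\zeta_j)\) is a pure
Euler diagram with one missing zone, each \(N(\pi_i)\) nests implications
only to the right, and the rule has left depth at most two. We write
\(P\pi\) for \(\pi\) with the letter \(P\) added to its outermost zone.

\paragraph{Machines and Ladders.}
A \emph{two-counter machine} has finitely many states and transitions
\((t,\rho,\rho',u)\). Each of \(\rho\) and \(\rho'\) is one of the relations
\emph{keep} (\(\tilde m=m\)), \emph{inc} (\(\tilde m=m+1\)), \emph{dec}
(\(m=\tilde m+1\)) and \emph{zero} (\(m=\tilde m=0\)) on \(\mathbb N\). The
transition leads from the configuration \((t,m,m')\) to
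\((u,\tilde m,\tilde m')\) if \(m\mathrel\rho\tilde m\) and
\(m'\mathrel{\rho'}\tilde m'\). We fix a machine with a state \(h\) for which
it is undecidable whether \(h\) can be reached from a given
configuration~\cite{Minsky}.

A \emph{ladder} has three \emph{sorts} of points, where \(i\in\{1,2,3\}\).
Sort \(\sA\) consists of points \(a_n^i\) for \(n\geq0\), and sort \(\sB\) of
points \(b_n^i\) for \(n\geq1\). Both \(a_{n+1}^i\) and \(b_{n+1}^i\) lie
below the two points \(a_n^j\) with \(j\neq i\). Sort \(\sG\) contains, for
all \(n\geq1\), all \(i\) and each \(y\in\{a_{n+1}^i,b_{n+1}^i\}\), a
\emph{guard} below \(b_n^i\) and \(y\). The order is generated by these
relations. A guard below \(b_n^i\) is either one of the two just described,
or it is the guard for \(b_{n-1}^i\) and \(b_n^i\). Hence
\begin{equation}
\label{eq:conflict}
\text{no guard lies below both } a_n^i \text{ and } b_n^i .
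\end{equation}
Guards are the central device. To continue a ladder, we need a point that is
\emph{not} below \(a_n^i\), and a rule cannot demand this directly. It can
demand a point that shares a guard with \(b_n^i\), and
then~(\ref{eq:conflict}) supplies the negative information.

Let \(\cR\) be a set of configurations closed under transitions. The poset
\(W_\cR\) consists of two disjoint ladders, the second written with primes,
and a sort \(\sC_t\) for each state \(t\). For each \((t,m,m')\in\cR\), the
sort \(\sC_t\) contains a point below \(b_{m+1}^i\) and \(b'^{\,i}_{m'+1}\)
for all \(i\).

We reserve letters \(K_1,\dots,K_k\), called \emph{constants}, and give them
\emph{intended values} in \(W_\cR\). For each sort \(\sS\), there are
constants for \(\dn\sS\) and \(\dn\sS\setminus\sS\). The latter is a downset,
since \(\sS\) is convex. There are constants \(Z_i\) and \(Z'_i\) for
\(\dn a_0^i\) and \(\dn a'^{\,i}_0\). Finally, three more constants have the
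value \(W_\cR\), and two more have the value \(\emptyset\). In rules,
\(\sS\) stands for the zone of points that belong to the constant for
\(\dn\sS\) and to these three constants, but neither to the constant for
\(\dn\sS\setminus\sS\) nor to the last two. The constants do not depend on
\(\cR\); only their values do.

For triples \(P=(P_1,P_2,P_3)\) and \(Q\) of letters and
\(\{i,j,l\}=\{1,2,3\}\), define
\begin{align*}
\alpha_i(P)&=\sA P_i\overline{P_j}\,\overline{P_l}, &
\eta_i(P)&=\sA\overline{P_i}\langle\alpha_j(P),\alpha_l(P)\rangle,\\
\Suc(P,Q)&=\alpha_1(Q)\overline{P_1}\langle\alpha_2(P),\alpha_3(P)\rangle, &
\beta_i(P)&=\sB\overline{P_i}\langle\alpha_j(P),\alpha_l(P)\rangle .
\end{align*}
Let \(\Lev(P)\) be the list \(\alpha_1(P),\alpha_2(P),\alpha_3(P)\). We take
the following rules for \(\sS\in\{\sA,\sB\}\), together with their primed
versions for the second ladder. The right side of (R1) is empty.
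\begin{gather}
\Lev(P),\ \sG\langle\eta_1(P),\beta_1(P)\rangle\ \rhd \tag{R1}\\
\Lev(P),\ Q_2\eta_2(P),\ Q_3\eta_3(P),\ U\beta_1(P)\ \rhd\
\sG UQ_1,\ \sS\overline{Q_1}Q_2Q_3 \tag{R2}
\end{gather}
For each transition \((t,\rho,\rho',u)\), we also take the rule
\begin{equation}
\Theta_\rho,\ \Theta'_{\rho'},\
\sC_t\langle\beta_1(P),\beta'_1(P')\rangle,\
U\beta_1(Q),\ U'\beta'_1(Q')\ \rhd\ \sC_uUU' . \tag{R3}
\end{equation}
Here \(\Theta_\rho\) consists of \(\Lev(P)\) and \(\Lev(Q)\), together with
\(\Suc(P,Q)\) for \emph{inc} and \(\Suc(Q,P)\) for \emph{dec}. For
\emph{keep}, \(P\) and \(Q\) are the same triple, and for \emph{zero}, both
are the triple \(Z\) of constants. The list \(\Theta'_{\rho'}\) is defined
likewise.

\begin{lemma}
\label{lem:rules}
Give the constants their intended values, and let the other letters denote
arbitrary downsets of \(W_\cR\). If all patterns on the left of one of the
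rules have a match in \(W_\cR\), then so does a zone on its right.
\end{lemma}
\begin{proof}
Suppose that all zones of \(\Lev(P)\) are non-empty. Points from different
zones \(\alpha_i(P)\) are incomparable. Now \(a_{n+1}^i\) and \(a_n^j\) are
incomparable only for \(i=j\), and points of \(\sA\) whose levels differ by
at least two are comparable. So the only antichains of size three in \(\sA\)
are the sets \(\{a_n^1,a_n^2,a_n^3\}\). Since two points of such a set
determine the third, each \(\alpha_i(P)\) is a singleton. Up to a
permutation of the superscripts, which is an automorphism of \(W_\cR\), we
have \(\alpha_i(P)=\{a_n^i\}\). We call \(n\) the \emph{level} of \(P\).
As \(P_i\) contains \(\dn a_n^i\), the pattern \(\eta_i(P)\) can only be
matched by \(a_{n+1}^i\), and \(\beta_i(P)\) only by \(b_{n+1}^i\).

Rule (R1) now follows from~(\ref{eq:conflict}). In (R2), we get
\(a_{n+1}^2\in Q_2\), \(a_{n+1}^3\in Q_3\) and \(b_{n+1}^1\in U\). Let \(y\)
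be \(a_{n+2}^1\) or \(b_{n+2}^1\), according to \(\sS\). Then \(y\) belongs
to \(Q_2\) and \(Q_3\). If \(y\notin Q_1\), it lies in the second zone on
the right. Otherwise, the guard for \(b_{n+1}^1\) and \(y\) lies in the first.

In (R3), let \(m,m',\tilde m,\tilde m'\) be the levels of \(P,P',Q,Q'\). A
match of \(\Suc(P,Q)\) is a match of \(\eta_1(P)\) in \(\alpha_1(Q)\), so it
forces \(\tilde m=m+1\). The triple \(Z\) has level \(0\). In all cases, we
obtain \(m\mathrel\rho\tilde m\) and \(m'\mathrel{\rho'}\tilde m'\). The
match in \(\sC_t\) shows that \((t,m,m')\in\cR\). Hence
\((u,\tilde m,\tilde m')\in\cR\), and the point for this configuration lies
in \(\sC_uUU'\). \qed
\end{proof}

\paragraph{Removing the Constants.}
An axiom has to hold under all valuations, so we must force the constants to
take their intended values. Fix a graph on \(\{1,\dots,k\}\) without
non-trivial automorphisms, for example three paths of lengths \(1\), \(2\)
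and \(k-4\) from a common vertex. For \(J\subseteq\{1,\dots,k\}\), let
\(\mu_J\) be the zone of points that belong to \(K_j\) exactly for
\(j\in J\). The \emph{anchored} version of a rule has, in addition,
\begin{itemize}
\item on the left, the pattern
\(\overline{K_j}\langle\mu_{\{i\}}\mid i\neq j\rangle\) for each \(j\), and
the zone \(\mu_{\{i,j\}}\) for each edge \(\{i,j\}\);
\item on the right, the zone \(\mu_\emptyset\).
\end{itemize}
Let \(\Sigma_0\) be the finite set of anchored versions of our rules.

We enlarge \(W_\cR\) to a poset \(X_\cR\). First add maximal points
\(o_1,\dots,o_k\), where \(o_j\) lies above the intended value of \(K_j\).
For each edge \(\{i,j\}\), add a point below just \(o_i\) and \(o_j\). For
each \(j\), add a point \(s_j\) below all those points introduced so far that
are not below \(o_j\), the \(s_j\) being pairwise incomparable. Finally, add
a root. Then \(\up s_j=X_\cR\setminus\dn o_j\). Every point lies below some
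\(o_j\), and a point of \(W_\cR\) lies below at least \(3\) and at most
\(k-2\) of them. If \(K_j\) denotes \(\dn o_j\) for all \(j\), then the
constants restrict to their intended values on \(W_\cR\), and each zone
\(\sS\) denotes exactly the sort \(\sS\).

\begin{lemma}
\label{lem:anchor}
The poset \(X_\cR\) validates \(\Sigma_0\).
\end{lemma}
\begin{proof}
Suppose that under some valuation all left patterns of an anchored rule have
a match in \(\up x\), while no right zone has. Since \(\mu_\emptyset\) has
no match, the zones \(\mu_{\{i\}}\) are \(k\) disjoint, non-empty upsets of
\(\up x\). Each contains a maximal point. So \(x\) is the root, and there is
a permutation \(\theta\) such that \(o_{\theta(i)}\) is the only maximal
point in \(\mu_{\{i\}}\).

A match of \(\overline{K_j}\langle\mu_{\{i\}}\mid i\neq j\rangle\) lies below
all maximal points except \(o_{\theta(j)}\), so it is \(s_{\theta(j)}\). The
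downset \(K_j\) thus contains \(o_{\theta(j)}\) and omits \(s_{\theta(j)}\),
which gives \(K_j=\dn o_{\theta(j)}\). For an edge \(\{i,j\}\), a match of
\(\mu_{\{i,j\}}\) therefore lies below exactly the maximal points
\(o_{\theta(i)}\) and \(o_{\theta(j)}\), so \(\{\theta(i),\theta(j)\}\) is an
edge. Hence \(\theta\) is the identity.

Every zone in the original rule is contained in a sort. So all its left
patterns have a match within \(W_\cR\), where the constants have their
intended values. This contradicts Lemma~\ref{lem:rules}. \qed
\end{proof}

\paragraph{The Reduction.}
Define triples \(P^n\) by \(P^0=Z\) and \(P^{n+1}_i=\dn\eta_i(P^n)\), and
define \(P'^{\,n}\) likewise. Let \(\Phi_n\) be the list of all
\(\alpha_i(P^n)\), \(\eta_i(P^n)\) and \(\beta_i(P^n)\), together with their
primed versions, and let
\[
\Conf(t,m,m')=\sC_t\langle\beta_1(P^m),\beta'_1(P'^{\,m'})\rangle .
\]
Let \(\tau(t,m,m')\) be the anchored version of
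\(\Phi_0,\Conf(t,m,m')\rhd\sC_h\). After carrying out the substitutions,
this is a formula, and it is computable from \((t,m,m')\).

\begin{lemma}
\label{lem:reduction}
We have \(\tau(t,m,m')\in\Lambda(\Sigma_0)\) if, and only if, the state
\(h\) can be reached from \((t,m,m')\).
\end{lemma}
\begin{proof}
Suppose that \(h\) cannot be reached, and let \(\cR\) be the set of reachable
configurations. In \(X_\cR\), let \(K_j\) denote \(\dn o_j\). By induction,
\(P^n_i\) agrees with \(\dn a_n^i\) on \(W_\cR\), and \(\alpha_i(P^n)\),
\(\eta_i(P^n)\) and \(\beta_i(P^n)\) are matched exactly by \(a_n^i\),
\(a_{n+1}^i\) and \(b_{n+1}^i\), respectively. The same holds in the second
ladder. So all left patterns of \(\tau(t,m,m')\) have a match, while
\(\sC_h\) and \(\mu_\emptyset\) are empty. By Lemma~\ref{lem:anchor},
\(\tau(t,m,m')\notin\Lambda(\Sigma_0)\).

Conversely, let \(\tau(t,m,m')\notin\Lambda(\Sigma_0)\). The canonical model
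of \(\Lambda(\Sigma_0)\) has a point \(x\) such that all left patterns of
\(\tau(t,m,m')\), but none of its right zones, have a match in \(\up x\). From
now on, we consider only matches in \(\up x\). The anchoring conditions are
met, so (R1)--(R3) hold there under every substitution for the letters that
are not constants.

We show by induction that all patterns of \(\Phi_n\) have a match. This is
given for \(n=0\). Assume it for \(n\). For \(j\neq i\), a match of
\(\eta_j(P^n)\) lies below a point of \(\alpha_i(P^n)\), so
\(P^{n+1}_j\subseteq P^n_i\). A match of \(\eta_i(P^n)\) lies in
\(P_i^{n+1}\) and outside \(P^n_i\). Therefore
\begin{equation}
\label{eq:next}
\text{every match of } \eta_i(P^n) \text{ lies in } \alpha_i(P^{n+1}).
\end{equation}
In particular, all \(\alpha_i(P^{n+1})\) and \(\Suc(P^n,P^{n+1})\) have a
match. Apply (R2) with \(P=P^n\), \(Q=P^{n+1}\) and \(U=\dn\beta_1(P^n)\). A
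point of \(\sG UQ_1\) would match
\(\sG\langle\eta_1(P^n),\beta_1(P^n)\rangle\), which (R1) excludes. So there
is a point in \(\sS\overline{Q_1}Q_2Q_3\). By~(\ref{eq:next}), it matches
\(\eta_1(P^{n+1})\) if \(\sS=\sA\), and \(\beta_1(P^{n+1})\) if \(\sS=\sB\).
Permuting the substituted triples gives the other indices, and the second
ladder is treated alike. This completes the induction.

Now suppose that \(\Conf(v,n,n')\) has a match and that a transition leads
from \((v,n,n')\) to \((u,\tilde n,\tilde n')\). Apply its rule (R3) with
\(P=P^n\), \(Q=P^{\tilde n}\), \(U=\dn\beta_1(P^{\tilde n})\), and the
corresponding primed substitutions. All left patterns have a match, and a
point of \(\sC_uUU'\) matches \(\Conf(u,\tilde n,\tilde n')\). Hence the
pattern of every reachable configuration has a match. Since \(\sC_h\) has
none, \(h\) cannot be reached. \qed
\end{proof}

By the choice of the machine, Lemma~\ref{lem:reduction} yields our last
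theorem.

\begin{theorem}[Undecidability]
\label{thm:undecidable}
There is a finite set of sequents, with pure Euler diagrams in the
antecedents and formulas of left depth one in the succedents, that
axiomatises an undecidable logic. Hence two is the least left depth at which
finitely many axioms can define an undecidable intermediate logic.
\end{theorem}

\section{Conclusion}
\label{sec:conclusion}

We have used Linker's diagrams as axioms. Sequents of pure Euler diagrams
define the stable logics. They survive the MacNeille completion of
well-connected algebras, and finitely many of them define a logic that is
inconsistent, coNP-complete or PSPACE-complete. A single kind of shaded
diagram in the antecedent, or right-nested implications in the succedent,
can make the logic undecidable.

The positive results have a common source. To refute an Euler axiom, certain
zones have to be inhabited, but the inhabitants need not be related to each
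other. We may therefore move them into any sufficiently large antichain, as
we did in Lemmas~\ref{lem:pinned} and~\ref{lem:thin}. Nested implications
tie the inhabitants together, and Lemma~\ref{lem:anchor} shows that this can
fix them completely.

Several questions remain. Theorem~\ref{thm:dichotomy} treats the axioms as
fixed, and the degree of our polynomial bound depends on them. We have not
determined the complexity when they are part of the input. Nor have we
classified the axioms with pure antecedents and unitary Euler-Venn diagrams
in the succedent. Finally, for embeddings that preserve both bounds,
Theorem~\ref{thm:macneille} only covers lattices with a join-irreducible
top, and it would be interesting to know exactly which others are
transferable in this sense.

\end{document}
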